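# Macroscopic stochastic Turing patterns in models with active transport and bursty production

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic Turing pattern is usually a small fluctuation about a stable uniform state, detected by a peak in the linear noise spectrum. We prove that intrinsic noise and motor transport can together produce static patterns of order-one amplitude. They occur in the stationary distribution of a reaction-diffusion-advection master equation whose rate equations converge to a uniform state from all initial data. In our models molecules move on a ring, are chemically inert while bound to motors, and are produced in bursts at a rate set by a positive, bounded, decreasing analytic function. We work in a sparse-burst limit, in which bursts are large and locally rare, and many of them fall within one motor run. The feedback then obeys a nonlocal "cavity equation" in place of the rate equations. Under an explicit inequality on its kernel, the stationary distribution concentrates on steady states of this equation that have no real positive growth rate. For suitable parameters we obtain patterns for a single self-repressing species, and for an activator and an inhibitor with identical transport. In both cases the power spectrum has a peak at a nonzero wavenumber that grows at least linearly with the number of compartments.

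## 1 Introduction

The classical route to a chemical pattern needs at least two species that spread at sufficiently different rates [1, 2]. Inside cells, molecular motors offer a way to create this difference. Brooks and Bressloff [3] used this idea to model the spacing of synapses in *C. elegans* with a reaction-diffusion-advection (RDA) equation, in which the activator diffuses and the inhibitor is carried by bidirectional motors.

Intrinsic noise has been proposed as a second way to relax Turing's conditions. In the linear noise approximation of a master equation, the power spectrum can peak at a nonzero wavenumber although the uniform state is stable [5, 6]. This approach remains the standard one; see [8] for a recent example. Kim and Bressloff [4] applied it to the RDA model and found an enlarged pattern-forming region. They closed with a reservation: such patterns have amplitude $O(\Omega^{-1/2})$, where $\Omega$ is the compartment volume, and may be too weak to observe. They asked whether RDA systems admit an amplification like the one found in [7] for non-normal reaction-diffusion systems. That effect enlarges the prefactor, but the pattern remains a fluctuation about a uniform state.

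In this paper we show that noise can do much more in an RDA system. It can destabilize the uniform state and replace it with a macroscopic pattern. The noise comes from production in bursts, a standard feature of gene expression [15]. We consider a ring of $N$ compartments in the sparse-burst limit (2.3), with inert motor-bound cargo, and prove the following about the exact stationary distribution.

1. Under a kernel condition (G), it concentrates on steady states of a cavity equation and avoids those with a real positive growth rate (Theorem 1). This gives explicit criteria for the presence and absence of order-one patterns (Theorem 2).
2. A single self-repressing species can form such patterns, although its rate equations are globally stable for every choice of transport. Any admissible repression function whose logarithmic slope exceeds one somewhere will do, given a suitable production rate and motor. Under the same kernel condition, purely diffusive carriers give no pattern (Theorem 3).
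3. For suitable parameters, an activator and an inhibitor carried by the same bidirectional motor form such patterns, while their rate equations are globally stable (Theorem 4).

The mechanism is as follows. A large burst saturates the feedback in the few compartments it occupies, so its molecules have little regulatory effect until motors have dispersed them. A typical compartment therefore responds only to molecules that have made at least one trip. The rate equations miss this effect, because they spread each burst evenly over time. Removing the local part of the feedback can turn a stabilizing loop into a destabilizing one. We borrow the word "cavity" from Onsager's removal of a self-interaction [16].

Several earlier results are related. Discreteness is known to produce spatial states that rate equations miss [9, 10], and external multiplicative noise can induce patterns [11]. Avitabile and MacLaurin [12] derive a noise-induced Turing-like bifurcation in the mean-field limit of a neural network with prescribed nonlocal coupling and white noise forcing. Our cavity equation is of neural field type, as are the limits of spatial Hawkes processes [13], whose patterns have been studied over long times in [14]. To our knowledge, order-one patterns have not previously been proved for the stationary distribution of a reaction-transport master equation with globally stable rate equations.

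Some of our ingredients are classical. Inhibition through a kernel with a negative Fourier coefficient is a known source of patterns [17]. Our Lyapunov functional combines Hopfield's energy [18] with an argument in the style of Popov's criterion [19]. Excluding unstable states by comparing the costs of rare transitions follows Freidlin and Wentzell [20] and Benaïm [21].

Section 2 defines the microscopic models. Section 3 shows that their rate equations form no patterns and introduces the transport kernels. Section 4 derives the cavity equation and proves the main theorems, and Section 5 discusses their scope. Two technical proofs are given in the appendix.

## 2 Microscopic models with active and passive transport

Divide the ring $\mathbb T=\mathbb R/\mathbb Z$ into $N$ compartments of volume $\Omega$, centered at $x=0,1/N,\dots$. We identify lattice functions with step functions on $\mathbb T$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$. For $k\in2\pi\mathbb Z$, let $\hat f(k)=\int f e^{-\mathrm ikx}dx$. For lattice functions we use $\hat f(k)=N^{-1}\sum_x f(x)e^{-\mathrm ikx}$; at fixed $k$ the two definitions differ by a factor tending to one. The symbol $*$ denotes convolution in time and space, or in space alone for a time-independent kernel.

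**Transport.** Molecules move independently. Each has an internal state $i$ in a finite set, which switches according to an irreducible rate matrix $Q$.

- In the *free* state $i=0$, a molecule hops passively to each neighbor at rate $\kappa_1\ge0$ and is captured at rate $\kappa=-Q_{00}>0$. A free molecule of species $Z_j$ is degraded at rate $\mu_j>0$. We put $\nu_j=\mu_j+\kappa$.
- In a *bound* state $i\ne0$, it is chemically inert. It hops in the direction of a velocity $v_i$ at rate $N|v_i|$, and to each neighbor at rate $N^2D_i$. These are the continuum scalings of [4]. The state is *mobile* if $(v_i,D_i)\neq(0,0)$.

A *trip* is an excursion from the free state. We assume throughout:

**(T)** Every trip visits a mobile state. Transport is unbiased, meaning that some permutation of the bound states preserves $Q$ and the $D_i$ and reverses the $v_i$.

**Reactions.** Let $u_j(x)$ be the number of free $Z_j$ molecules at $x$, divided by $\Omega$. In each compartment, free molecules are produced in bursts of size $b$:

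$$
\emptyset\longrightarrow b\,Z_j\quad\text{at rate }\frac{\Omega}{b}\,g_j. \tag{2.1}
$$

The mean production rate does not depend on $b$. We consider two networks:

$$
\begin{aligned}
&\text{Model I:}&&g_1=F(u_1);\\
&\text{Model II:}&&g_1=F(c_2u_2-c_1u_1),\qquad g_2=\min(u_1,\bar u).
\end{aligned} \tag{2.2}
$$

Model I has one self-repressing species. In Model II, $Z_1$ is an activator, $Z_2$ is an inhibitor, and all transport parameters are the same for both. Let $I=[0,\infty)$ in Model I and $I=\mathbb R$ in Model II. We also assume throughout:

**(F)** $F$ is real analytic on a neighborhood of $I$. On $I$ it satisfies $0<F_-\le F\le F_+$ and $-L\le F'\le0$.

In Model II we take $c_1,c_2>0$ and $\bar u\ge2F_+/\mu_1$. We abbreviate $u_1,g_1,\mu_1,\nu_1$ to $u,g,\mu,\nu$.

### 2.1 Parameter regime

Put $\varepsilon=\Omega/b$ and $M=\varepsilon N$. These are the scales of the burst frequency in one compartment and on the whole ring. The *sparse-burst limit* is

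$$
\Omega\to\infty,\qquad M\to\infty,\qquad \varepsilon\sqrt{1+\kappa_1}\to0, \tag{2.3}
$$

with all parameters other than $N,\Omega,b,\kappa_1$ fixed. It implies $b\to\infty$ and $N\to\infty$. Measured in compartments, the spacing $1/\varepsilon$ between recent bursts is much larger than the free diffusion length and much smaller than a motor run.

No further relation between the limits is required. A conclusion that holds sufficiently far along every sequence (2.3) therefore holds for any given $\kappa_1$, for suitable fixed $\Omega$ and $b$, and for all large $N$.

Constants $c,C,\gamma>0$ never depend on $N,\Omega,b,\kappa_1$. For example, a molecule survives to age $t$ with probability at most $Ce^{-\gamma t}$.

### 2.2 Stationary process and power spectrum

Fix $\bar r\ge2F_+$, with $\bar r\ge\bar u$ in Model II. For each species and compartment, take a Poisson process of *candidate bursts* on $\mathbb R$ with rate $\varepsilon\bar r$. Give each candidate a uniform mark in $[0,\bar r]$ and $b$ independent molecular life histories. Accept it if its mark is at most the value of $g_j$ just before its arrival.

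The candidates form an infinite-server queue with finite mean service time. Almost surely there are arbitrarily early and arbitrarily late times at which no candidate molecule is alive. Starting from such times defines a stationary process, and the process started from any configuration eventually coincides with it. The master equation thus has a unique stationary distribution, which attracts every initial distribution.

We write $\mathbb P$ for the law of the stationary process. Its equal-time power spectrum is

$$
S(k)=N\Omega\;\mathbb E|\hat u(k)|^2,\qquad 0<|k|\le\pi N. \tag{2.4}
$$

## 3 Absence of deterministic patterns in the macroscopic model

### 3.1 Global stability and the linear noise spectrum

When $\Omega\to\infty$ at fixed $N$ and $b$, the concentrations follow the rate equations [22]

$$
\partial_tU_j=\mathcal L_NU_j+(g_j-\mu_ju_j)\,\mathbf e_0 . \tag{3.1}
$$

Here $U_j$ lists the concentrations of $Z_j$ in all internal states, $\mathcal L_N$ describes hopping and switching, and $\mathbf e_0$ selects the free state.

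**Proposition 1.** *For every $N$ and every choice of transport, all nonnegative solutions of (3.1) converge to a single uniform steady state in Model I. The same holds in Model II if*

$$
\Big(\frac{c_2}{\mu_1\mu_2}+\frac{c_1}{\mu_1}\Big)\sup_{s\ge s_0}|F'(s)|<1,\qquad s_0=\frac{c_2F_-}{\mu_1\mu_2}-\frac{c_1F_+}{\mu_1}-1. \tag{3.2}
$$

*Proof.* In both models, the intermediate value theorem gives constants $u_j^*$ with $g_j=\mu_ju_j^*$. Populating the bound states in the stationary proportions of $Q$ gives a uniform steady state $U^*$.

In Model I, the difference $U-U^*$ solves the linear transport equation with a degradation rate of at least $\mu$, because $F$ is nonincreasing. By the comparison principle, its supremum norm decays like $e^{-\gamma t}$.

In Model II, up to a decaying term, $u_j$ is the convolution of $g_j$ with a nonnegative kernel of total mass $1/\mu_j$. Hence $u_1$ is asymptotically confined to $[F_-/\mu_1,F_+/\mu_1]$. Eventually $g_2=u_1$ and $c_2u_2-c_1u_1\ge s_0$. Let $\delta$ be the upper limit, as $t\to\infty$, of the supremum distance of $c_2u_2-c_1u_1$ from its steady value. The convolution formulas bound $\delta$ by $\delta$ times the left side of (3.2). Thus $\delta=0$, and convergence of all components follows. ∎

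The linear noise approximation for Model I also predicts no macroscopic pattern. After its Poisson part is subtracted, the covariance solves a Lyapunov equation whose only source is $(b-1)F(u^*)+2F'(u^*)u^*$, in the free state. Therefore

$$
S_{\rm LNA}(k)=u^*+\big[(b-1)F(u^*)+2F'(u^*)u^*\big]\int_0^\infty|\hat G_*(t,k)|^2dt\le(1+b)u^*. \tag{3.3}
$$

Here $G_*$ is the free-to-free propagator of the linearized equation. We used $|\hat G_*|\le1$, $\int|\hat G_*|dt\le1/\mu$ and $F(u^*)=\mu u^*$. The bound (3.3) is independent of $N$.

### 3.2 Continuum transport kernels

Consider a $Z_j$ molecule born at the origin at time zero. Let $G_j^N(t,x)/N$ be the probability that it is free at $x$ at time $t$. Let $H_j^N(t,x)/N$ be the probability that, in addition, it has made at least one trip.

In the continuum process, a molecule is at rest when free, and has velocity $v_i$ and diffusivity $D_i$ in state $i$. Its corresponding kernels satisfy $G_j=e^{-\nu_jt}\delta_0+H_j$.

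**Lemma 1.** *The kernel $H_j$ belongs to $L^1((0,\infty)\times\mathbb T)$ and is even in $x$. In the limit (2.3), $H^N_j\to H_j$ in this space, and $\hat G^N_j(t,k)\to\hat G_j(t,k)$ for each $t$ and $k$. Moreover $H_j(0)=0$, and the measures $H_j(t)$ and $\partial_tH_j(t)$ have total variation at most $Ce^{-\gamma t}$.*

The proof is in Appendix A.1.

Let $\tau$ and $X$ be the duration and displacement of one trip. Put $K(\lambda,k)=\mathbb E[e^{-\lambda\tau}\cos kX]$ and $K(k)=K(0,k)$. Summing over the number $n$ of trips gives

$$
\int_0^\infty e^{-\lambda t}\hat H_j(t,k)\,dt=\sum_{n\ge1}\frac{\kappa^nK(\lambda,k)^n}{(\lambda+\nu_j)^{n+1}}. \tag{3.4}
$$

In particular, with $w_j=\kappa/(\mu_j\nu_j)$,

$$
\int_0^\infty\hat G_j(t,k)\,dt=\frac1{\nu_j-\kappa K(k)},\qquad
\int_0^\infty\hat H_j(t,k)\,dt=\frac{w_j\,\mu_jK(k)}{\nu_j-\kappa K(k)}. \tag{3.5}
$$

The first expression is always positive, whereas the second has the sign of $K(k)$.

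Equation (3.4) also has a probabilistic reading. The density $H_j/w_j$ is the joint law of the total time and displacement of $n$ independent trips and $n+1$ independent exponential waiting times of rate $\nu_j$. The number $n\ge1$ is geometric, with ratio $\kappa/\nu_j$ and mean $\nu_j/\mu_j$.

## 4 Stochastic pattern formation in the sparse-burst limit

### 4.1 The cavity equation

Define the *loop kernel* by

$$
H=H_1\quad\text{(Model I)},\qquad H=c_2H_2*H_1-c_1H_1\quad\text{(Model II)}.
$$

After decreasing $\gamma$, it inherits the evenness and the bounds of Lemma 1. Put $\bar H(t)=\int_t^\infty H(s)\,ds$ and $W=\bar H(0)\in L^1(\mathbb T)$. The *cavity equation* is

$$
y=H*F(y). \tag{4.1}
$$

We need a version of this approximation that allows us to steer the process. A *control* is a predictable lattice field $r(t,x)\in[0,2F_+]$ that replaces $g$ as the acceptance threshold for $Z_1$. The filtration is generated by the candidates born so far, with their marks and life histories. We continue to write $g$ for the expression in (2.2), evaluated on the controlled configuration. The original process is the case $r=g$.

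**Proposition 2.** *For every $\delta>0$ there is $c>0$ such that, sufficiently far along (2.3), every control $r$ and every $t$ satisfy*

$$
\operatorname{Prob}\Big(\int_t^{t+1}\|g-F(H*r)\|^2ds>\delta\Big)\le e^{-cM}. \tag{4.2}
$$

This estimate takes the place of the system-size expansion. It is proved in Appendix A.2.

Let $\mathcal Z$ be the set of steady states of (4.1), that is, of continuous $z:\mathbb T\to I$ with $z=W*F(z)$. We call $z$ *unstable* if it has a real positive growth rate. This means that there are $\sigma>0$ and a nonzero real $\varphi\in C(\mathbb T)$ with

$$
\varphi=F'(z)\int_0^\infty e^{-\sigma s}H(s)*\varphi\,ds. \tag{4.3}
$$

To control the long-time dynamics we use the following condition, which rules out sustained oscillations.

**(G)** For some $a>0$, the function $m(t)=\sup_k|\hat H(t,k)-a\hat{\bar H}(t,k)|$ satisfies $\Delta:=\int_0^\infty m(t)\,dt<1/L$.

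Note that $\Delta=0$ when $H(t)=ae^{-at}W$. We assume (G) in Sections 4.2 and 4.3, and verify it for specific motors in Sections 4.4 and 4.5.

### 4.2 A Lyapunov functional

This subsection is deterministic. An *input* is any measurable $r:\mathbb R\times\mathbb T\to[0,2F_+]$. Given an input, set

$$
y=H*r,\qquad p=F(y),\qquad \zeta=r-p,
$$

$$
\mathcal D(t)=\int_0^\infty e^{-\gamma s}\|\dot p(t-s)\|^2ds,\qquad
\mathcal R(t)=\int_0^\infty e^{-\gamma s}\|\zeta(t-s)\|^2ds.
$$

Thus $\mathcal D$ measures recent motion and $\mathcal R$ measures the recent error in (4.1).

Since $H\in L^1$, the functions $y(t)$ are uniformly bounded and equicontinuous. They lie in a compact subset of $C(\mathbb T)$ that does not depend on $r$. The derivatives $\dot y=\dot H*r$ and $\dot p=F'(y)\dot y$ are also uniformly bounded.

Choose $\Psi$ with $\Psi'(s)=sF'(s)$, put $c_0=(1/L-\Delta)/2$, and define

$$
\mathcal E(y)=\tfrac12\langle F(y),W*F(y)\rangle-\int_{\mathbb T}\Psi(y)\,dx,\qquad
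\chi(s)=\tfrac12\int_s^\infty m(t)\,dt+c_0e^{-\gamma s},
$$

$$
V(t)=a\,\mathcal E(y(t))+\int_0^\infty\chi(s)\|\dot p(t-s)\|^2ds. \tag{4.4}
$$

The function $V$ is bounded and Lipschitz, uniformly over inputs. We write $V[r]$ when the input needs to be shown.

**Lemma 2.** *For every input and almost every $t$,*

$$
\dot V\le-\gamma c_0\mathcal D+C\mathcal R. \tag{4.5}
$$

*Proof.* Put $d=H*\zeta$. Lemma 1 and the Cauchy–Schwarz inequality give $\|d\|^2+\|\dot d\|^2\le C\mathcal R$. From $y=H*p+d$ we obtain, by an integration by parts and by differentiation,

$$
W*p-y=\bar H*\dot p-d,\qquad \dot y=H*\dot p+\dot d. \tag{4.6}
$$

Since $W$ is even, $\frac{d}{dt}\mathcal E(y)=\langle\dot p,W*p-y\rangle$. Since $-L\le F'\le0$, we have $0\le-\langle\dot p,\dot y\rangle-\|\dot p\|^2/L$. Combining these facts with (4.6) gives

$$
a\frac{d}{dt}\mathcal E(y)\le-\frac{\|\dot p\|^2}{L}+\langle\dot p,(a\bar H-H)*\dot p\rangle-\langle\dot p,ad+\dot d\rangle .
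$$

By Parseval's identity, the middle term is at most

$$
\frac\Delta2\|\dot p\|^2+\frac12\int_0^\infty m(s)\|\dot p(t-s)\|^2ds.
$$

The derivative of the integral in (4.4) equals

$$
\Big(\frac\Delta2+c_0\Big)\|\dot p\|^2-\frac12\int_0^\infty m(s)\|\dot p(t-s)\|^2ds-\gamma c_0\mathcal D.
$$

Hence $\dot V\le-c_0\|\dot p\|^2-\gamma c_0\mathcal D+\|\dot p\|\,\|ad+\dot d\|$. Young's inequality gives (4.5). ∎

We call the numbers $a\mathcal E(z)$, for $z\in\mathcal Z$, the *critical levels*.

**Lemma 3.**

*(a) The set $\mathcal Z$ is compact, and there are finitely many critical levels.*

*(b) Suppose $\mathcal D(t)+\mathcal R(t)\to0$ along a sequence of inputs and times. Then the distance from $y(t)$ to $\mathcal Z$ in $C(\mathbb T)$ tends to zero, $V(t)-a\mathcal E(y(t))\to0$, and*

$$
\int_0^\infty e^{-\gamma s}\|r(t-s)-F(y(t))\|^2ds\to0. \tag{4.7}
$$

*(c) If $E$ is not a critical level, there is $\delta_0>0$ such that $V(t_1)\le E$ and $\mathcal R<\delta_0$ on $[t_1,t_2]$ imply $V(t_2)\le E$.*

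*Proof.* (a) Convolution with $W$ is a compact operator on $C(\mathbb T)$, so $\mathcal Z$ is compact. The map $z\mapsto z-W*F(z)$ is analytic, and its derivative is a compact perturbation of the identity. By Lyapunov–Schmidt reduction, $\mathcal Z$ lies locally in a finite-dimensional analytic manifold.

Every point of $\mathcal Z$ is a critical point of $\mathcal E$, because $\mathcal E'(z)\varphi=\langle F'(z)\varphi,W*F(z)-z\rangle$. The Łojasiewicz inequality [23] states that a real analytic function $f$ of finitely many variables satisfies $|f(\xi)-f(\xi_0)|^\theta\le C|\nabla f(\xi)|$ near any $\xi_0$, for some $\theta\in(0,1)$. Applied to $\mathcal E$ on the manifold, it shows that $\mathcal E$ is locally constant on $\mathcal Z$. Compactness completes the argument.

(b) Since $\dot p$ is bounded and $\mathcal D(t)\to0$, both $(\bar H*\dot p)(t)$ and the integral in (4.4) tend to zero. By (4.6), $\|y(t)-W*F(y(t))\|\to0$, and compactness gives the first claim. For (4.7), use $\|p(t-s)-p(t)\|^2\le se^{\gamma s}\mathcal D(t)$, dominated convergence and $\mathcal R(t)\to0$.

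(c) By (a) and (b), there is $\delta_1>0$ such that $|V-E|<\delta_1$ implies $\mathcal D+\mathcal R\ge\delta_1$. If $\delta_0$ is small, (4.5) gives $\dot V<0$ at almost every such time in $[t_1,t_2]$. Thus $V$ cannot cross $E$ upward. ∎

Part (c) says that raising $V$ across a noncritical level requires a definite error. The next lemma says that, near an unstable state, an arbitrarily small error can lower $V$ across a fixed level.

**Lemma 4.** *Let $z\in\mathcal Z$ be unstable. Choose $E<a\mathcal E(z)$ so that $[E,a\mathcal E(z))$ contains no critical level. For every sufficiently small $\eta>0$ there are $T_1,T_2,\delta>0$ and a continuous $r^\circ:[-T_1,0]\times\mathbb T\to[0,2F_+]$ with the following property. Suppose an input $r$ satisfies*

$$
\|y(-T_1)-z\|_\infty<\delta,\qquad \mathcal D(-T_1)+\mathcal R(-T_1)<\delta, \tag{4.8}
$$

$$
|r-r^\circ|<\delta\ \text{ on }[-T_1,0],\qquad \int_0^{T_2}\|\zeta\|^2dt<\delta. \tag{4.9}
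$$

*Then $\int_{-T_1}^0\|\zeta\|^2dt<\eta^2$. Moreover, every input $r'$ that agrees with $r$ outside $[-T_1,0]$ satisfies*

$$
V[r'](-T_1)>E>V[r'](T_2).
$$

*Proof.* Take $\sigma$ and $\varphi$ from (4.3). Define an input $r^\circ$ on all of $\mathbb R$ as follows. It equals $F(z)$ for $t<-T_1$ and $F(z)+\eta e^{\sigma t}\varphi$ on $[-T_1,0]$. For $t>0$ it is the solution of $r^\circ=F(H*r^\circ)$, obtained by Picard iteration. We mark the associated quantities with $\circ$.

On $[-T_1,0]$ we have $\|y^\circ-z\|_\infty\le C\eta e^{\sigma t}$ and

$$
y^\circ(t)-z=\eta e^{\sigma t}\int_0^\infty e^{-\sigma s}H(s)*\varphi\,ds+O\big(\eta e^{-\sigma T_1}e^{-\gamma(t+T_1)}\big).
$$

Taylor's formula and (4.3) give

$$
\zeta^\circ(t)=O\big(\eta^2e^{2\sigma t}+\eta e^{-\sigma T_1}e^{-\gamma(t+T_1)}\big)
$$

on this interval, and $\zeta^\circ=0$ elsewhere. For large $T_1$ and small $\eta$, it follows that

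$$
\int_{\mathbb R}\|\zeta^\circ\|^2dt\le C\eta^2(\eta^2+e^{-2\sigma T_1})<\eta^2,\qquad
\int_{\mathbb R}\|\dot p^\circ\|^2dt\ge\|p^\circ(0)-p^\circ(-1)\|^2\ge c\eta^2,
$$

where $c$ and $C$ do not depend on $T_1$ or $\eta$.

Integrate (4.5) from $-T_1$, where $V^\circ=a\mathcal E(z)$. Since $V^\circ$ is bounded and $\mathcal R^\circ$ is integrable, $\mathcal D^\circ$ is integrable and $V^\circ$ has a limit $V_\infty$. For large $T_1$ and small $\eta$,

$$
V_\infty\le a\mathcal E(z)-c_0\int\|\dot p^\circ\|^2dt+C\int\|\zeta^\circ\|^2dt<a\mathcal E(z).
$$

By Lemma 3(b), $V_\infty$ is a critical level. Hence $V_\infty<E$.

If two inputs agree for $t>0$, their values of $y$ and $\dot y$ differ by $O(e^{-\gamma t})$. Their functionals therefore differ by at most $C(1+t)e^{-\gamma t}$ for $t\ge0$. Choose $T_2$ so that

$$
V^\circ(T_2)+C(1+T_2)e^{-\gamma T_2}<E.
$$

Finally, consider inputs $r$ satisfying (4.8) and (4.9) with $\delta\to0$. By (4.7), they converge to $r^\circ$ locally in $L^2$ on $(-\infty,0]\times\mathbb T$. Gronwall's inequality extends the convergence to $[0,T_2]$. Thus $y(t)$ and $\dot y(t)$ converge boundedly in $L^2(\mathbb T)$ for each $t\le T_2$, and $V[r](t)\to V^\circ(t)$. Also $\zeta\to\zeta^\circ$ in $L^2([-T_1,0]\times\mathbb T)$. All the required inequalities are strict in the limit, so they hold for small $\delta$. ∎

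### 4.3 Stationary distribution and power spectrum

**Theorem 1.** *Assume (T), (F) and (G). Every sequence satisfying (2.3) has a subsequence along which, in the stationary state,*

$$
\big(\hat u(k)\big)_k\ \longrightarrow\ \Big(\frac{\widehat{F(z)}(k)}{\nu-\kappa K(k)}\Big)_k \tag{4.10}
$$

*in finite-dimensional distributions. Here $z$ is a random element of $\mathcal Z$. Its law is invariant under translations, and its support contains no unstable steady state. The profile is static, in the sense that $\hat u(t,k)-\hat u(0,k)\to0$ in probability for all fixed $t$ and $k$.*

*Proof.* Apply Section 4.2 pathwise with the input $r=g$.

*Step 1: concentration on steady states.* The error $\zeta$ is bounded, so the remote past contributes little to $\mathcal R$. Applying Proposition 2 on finitely many unit intervals shows that, for each $\delta_0>0$, there is $c>0$ with

$$
\mathbb P\Big(\sup_{[t,t+1]}\mathcal R\ge\delta_0\Big)\le e^{-cM} \tag{4.11}
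$$

sufficiently far along (2.3). Hence $\mathbb E\mathcal R\to0$.

By stationarity $\mathbb E[V(1)-V(0)]=0$, so (4.5) gives $\mathbb E\mathcal D\to0$. By compactness and Lemma 3(b), $y(0)$ converges in law along a subsequence to a random $z\in\mathcal Z$. Invariance under lattice shifts, together with equicontinuity, makes the limit law translation invariant.

*Step 2: the observed concentration.* An accepted burst contributes to $\hat u(0,k)$ a term of modulus at most $1/M$ times the fraction of its molecules that are free at time zero. The compensator of the sum of these terms is

$$
\int_0^\infty\hat G_1^N(s,k)\,\hat g(-s,k)\,ds.
$$

By the isometry for compensated Poisson integrals, the mean square difference between $\hat u(0,k)$ and its compensator is at most $F_+/(\mu M)$. Lemma 1, (3.5) and (4.7) then give

$$
\hat u(0,k)-\frac{\widehat{F(y(0))}(k)}{\nu-\kappa K(k)}\to0
$$

in probability. This proves (4.10). The profile is static because $\mathbb E\mathcal D\to0$ implies $\mathbb E\|p(t)-p(0)\|^2\to0$.

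*Step 3: exclusion of unstable states.* Fix an unstable $z_0$, and choose $E$ as in Lemma 4. Take $\delta_0$ from Lemma 3(c), and let $c$ be the corresponding constant in (4.11). Only now choose $\eta$, small enough for Lemma 4 and such that $2\eta^2/F_-<c$. Take $T_1,T_2,\delta,r^\circ$ from that lemma.

Let $A$ be the event (4.8) for $z_0$, and let

$$
B=\{V[g](-T_1)>E\ge V[g](T_2)\}.
$$

By stationarity, $B$ has the same probability as $\{V[g](-T_1)\le E<V[g](T_2)\}$. Lemma 3(c) and (4.11) therefore give

$$
\mathbb P(B)\le(T_1+T_2+1)e^{-cM}. \tag{4.12}
$$

Define a control by setting $r=r^\circ$ at the lattice points during $[-T_1,0]$ if $A$ occurs, and $r=g$ otherwise. Let $\mathbb P'$ be the resulting law of the accepted bursts and their life histories. It agrees with $\mathbb P$ up to time $-T_1$.

For $t>0$ we have $\zeta=g-F(H*r)$. By Proposition 2, condition (4.9) holds on $A$ outside an event of probability $o(1)$. Lemma 4, applied with $r'=g$, gives

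$$
\mathbb P'(B)\ge\mathbb P(A)-o(1). \tag{4.13}
$$

The two laws differ only in the burst intensity on $[-T_1,0]$, and $g\ge F_-$. The likelihood formula for marked point processes [24] gives their relative entropy as

$$
\operatorname{Ent}(\mathbb P'|\mathbb P)=M\,\mathbb E'\Big[1_A\int_{-T_1}^0\!\int_{\mathbb T}\Big(r\log\frac rg-r+g\Big)dx\,dt\Big].
$$

The integrand is at most $(r-g)^2/F_-$, and $\|r-g\|^2\le2\|\zeta\|^2+2\|g-F(H*r)\|^2$. By Lemma 4 and Proposition 2,

$$
\operatorname{Ent}(\mathbb P'|\mathbb P)\le M\Big(\frac{2\eta^2}{F_-}\mathbb P(A)+o(1)\Big). \tag{4.14}
$$

Insert (4.12)–(4.14) into the entropy inequality

$$
\mathbb P'(B)\log\frac1{\mathbb P(B)}\le\operatorname{Ent}(\mathbb P'|\mathbb P)+\log2
$$

and divide by $M$. The result is $(c-2\eta^2/F_-)\,\mathbb P(A)\le o(1)$. Thus $\mathbb P(A)\to0$. By Step 1 and stationarity,

$$
\mathbb P\big(\|y(0)-z_0\|_\infty<\delta\big)\to0, \tag{4.15}
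$$

where $\delta$ does not depend on the sequence. Hence $z_0$ is outside the support of the limit law. ∎

We now turn Theorem 1 into a criterion for patterns. Suppose that $1+L\hat W(0)>0$, which is automatic in Model I. There is then a unique uniform steady state, $y^*=\hat W(0)F(y^*)$. Define the band

$$
\mathcal B=\{k\in2\pi\mathbb Z:\ L\hat W(k)\le-1\}.
$$

It excludes $k=0$, and it is finite because $W\in L^1$.

**Theorem 2.** *Assume (T), (F), (G) and $1+L\hat W(0)>0$. The following hold in the stationary state, in the limit (2.3).*

*(a) If $\mathcal B$ is empty, then $\hat u(k)\to0$ in probability for every $k\ne0$.*

*(b) If $F'(y^*)\hat W(k)>1$ for some $k$, there is $c>0$ such that*

$$
\mathbb P\Big(\sum_{k\in\mathcal B}|\hat u(k)|^2>2c\Big)\to1,\qquad\text{and hence eventually}\quad\sum_{k\in\mathcal B}S(k)\ge cN\Omega . \tag{4.16}
$$

*Proof.* Let $z\in\mathcal Z$ and $f=F(z)-F(y^*)$. Then $z-y^*=W*f$, and (F) gives $\langle f,z-y^*\rangle\le-\|f\|^2/L$. Therefore

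$$
\sum_k\big(1+L\hat W(k)\big)|\hat f(k)|^2\le0.
$$

If $\hat f$ vanishes on $\mathcal B$, it follows that $f=0$ and $z=y^*$. Theorem 1 now gives (a).

In case (b), the function $\sigma\mapsto F'(y^*)\int_0^\infty e^{-\sigma s}\hat H(s,k)\,ds$ is real and continuous. It exceeds one at $\sigma=0$ and tends to zero at infinity. Thus (4.3) holds for some $\sigma>0$ with $\varphi=\cos kx$, so $y^*$ is unstable.

By (4.15), every limit law is carried by the compact set $\{z\in\mathcal Z:\|z-y^*\|_\infty\ge\delta\}$. On this set the continuous function $\sum_{k\in\mathcal B}|\widehat{F(z)}(k)|^2$ is positive, and therefore bounded away from zero. Now apply (4.10). ∎

When $F$ is steepest at $y^*$, so that we may take $L=|F'(y^*)|$, the two cases meet at the sharp threshold $\max_kF'(y^*)\hat W(k)=1$.

### 4.4 Stochastic Turing patterns with a single species

Consider Model I, and write $w=w_1$. Suppose each trip begins in an immobile docking state, which is left at rate $a$. Call the rest of the trip the *run*, and let $t_r$ be its mean duration. Let

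$$
h=w|F'(y^*)|=\frac{y^*|F'(y^*)|}{F(y^*)}
$$

be the logarithmic slope of the repression at the uniform cavity state.

**Theorem 3.** *In Model I with docking, assume (T), (F) and*

$$
Lw\,\big[\kappa+a(2+\nu t_r)\big]<\mu. \tag{4.17}
$$

*The rate equations are globally stable, and the following hold in the limit (2.3).*

*(a) Suppose $K(k_0)=-\beta<0$ for some $k_0\in2\pi\mathbb Z$, and*

$$
h\beta>1+(1+\beta)\,\kappa/\mu. \tag{4.18}
$$

*Then the stationary state is patterned in the sense of (4.16).*

*(b) Suppose $K(k)\ge0$ for all $k$, as is the case when all $v_i=0$. Then $\hat u(k)\to0$ in probability for every $k\neq0$.*

*Proof.* Global stability is Proposition 1. To check (G), use the probabilistic description of $H/w$ in Section 3.2 and separate off the first docking time. If $\tau'$ is the sum of all the other times and $X'$ is the total displacement, then

$$
\hat H(t,k)=w\,\mathbb E\big[e^{-\mathrm ikX'}ae^{-a(t-\tau')};\ \tau'<t\big].
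$$

Consequently $\hat H-a\hat{\bar H}=-wa\,\mathbb E[e^{-\mathrm ikX'};\tau'\ge t]$, and $\Delta\le wa\,\mathbb E\tau'$. The mean number of trips is $\nu/\mu$, so

$$
\mathbb E\tau'=\Big(\frac\nu\mu+1\Big)\frac1\nu+\frac\nu\mu t_r+\Big(\frac\nu\mu-1\Big)\frac1a\le\frac{2+\nu t_r+\kappa/a}{\mu}.
$$

Thus (4.17) implies (G).

By (3.5), $F'(y^*)\hat W(k_0)=h\mu\beta/(\nu+\kappa\beta)$. This exceeds one exactly when (4.18) holds, so Theorem 2(b) gives (a).

If $K\ge0$, then $\hat W\ge0$ and $\mathcal B$ is empty, which gives (b). When all $v_i=0$, the displacement of a trip is a mixture of centered Gaussians, so $K>0$. ∎

In case (a), the true peak is at least a constant times $N\Omega=bM$, whereas (3.3) is $O(b)$. The linear noise approximation therefore underestimates the peak by at least a constant times $M$, a factor that diverges with $N$.

Negative values of $K$ arise from directed runs with several stages. Suppose a run chooses a direction at random and then passes through $n\ge2$ exponential stages, each of mean length $\ell$. Then

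$$
K(k)=\operatorname{Re}(1+\mathrm ik\ell)^{-n}=\cos^n\!\vartheta\,\cos n\vartheta,\qquad\tan\vartheta=k\ell.
$$

At $\vartheta=\pi/(n+1)$ this equals $-\beta_n$, where $\beta_n=\cos^{n+1}(\pi/(n+1))$. We have $\beta_2=1/8$, $\beta_3=1/4$, and $\beta_n\to1$.

**Corollary.** *Let $f$ satisfy (F) on $[0,\infty)$, and suppose $\xi|f'(\xi)|>f(\xi)$ for some $\xi>0$. Then there are a motor and a constant multiple $F$ of $f$ for which Model I satisfies (4.16) in the limit (2.3).*

*Proof.* Take $F=\xi f/(wf(\xi))$. Then $y^*=\xi$, and neither $h>1$ nor $Lw=\xi\sup|f'|/f(\xi)$ depends on the motor. Choose $n$ with $h\beta_n>1$. Choose $\ell$ so that $k_0\ell=\tan(\pi/(n+1))$ for some $k_0\in2\pi\mathbb Z$. Conditions (4.17) and (4.18) then hold for small $\kappa$ and $a$. ∎

The threshold one is optimal for this instability. Indeed $H\ge0$ has total mass $w$, so (4.3) has no solution at $y^*$ when $h\le1$.

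For a concrete example, take

$$
\mu=1,\quad\kappa=0.05,\quad a=0.04,\quad t_r\le1,\quad n=3,\quad\ell=\frac1{8\pi},\quad F(y)=\frac{1-0.9\tanh(5(y-1))}{w}.
$$

Here $y^*=1$ and $h=Lw=4.5$. The left side of (4.17) is at most $0.774$, and (4.18) reads $1.125>1.0625$. The band is $\mathcal B=\{\pm8\pi\}$, so the mode with four peaks has order-one amplitude.

### 4.5 Stochastic Turing patterns with identical transport

Now take the bidirectional motor of [3, 4]. It has two bound states with velocities $\pm v$ and no diffusion, which interchange at rate $\alpha$. We let a captured molecule enter either state with equal probability, and be released at rate $\rho$. Solving the two-state equation for the characteristic function gives

$$
K(k)=\frac1{1+\ell^2k^2},\qquad \ell^2=\frac{v^2}{\rho(\rho+2\alpha)}.
$$

Since $K>0$, the single-species mechanism is unavailable. Two species sharing this motor can nevertheless form a pattern.

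**Theorem 4.** *Consider Model II with this motor for both species, and with*

$$
\mu_1=1,\qquad c_1=1/w_1,\qquad c_2=1/(w_1w_2).
$$

*Fix $\alpha\ge0$, and fix $\ell=1/k_0$ for a positive $k_0\in2\pi\mathbb Z$. Let $F$ satisfy (F), with $4<|F'(0)|\le L<4e$ and $sF'(s)\to0$ as $s\to+\infty$. If $\kappa$, $1/\mu_2$ and $1/\rho$ are sufficiently small, then every nonnegative solution of the rate equations converges to a uniform steady state, while the stationary state of the master equation satisfies (4.16) in the limit (2.3).*

One admissible choice is $F(s)=2-\tanh 6s$.

*Proof.* In this proof, limits refer to $\kappa,1/\mu_2,1/\rho\to0$. The loop kernel is

$$
H=\frac{H_2}{w_2}*\frac{H_1}{w_1}-\frac{H_1}{w_1},
$$

so $\hat W(0)=0$ and $y^*=0$. We claim that

$$
\int_0^\infty(1+t)\sup_k\big|\hat H(t,k)-te^{-t}\big(K(k)^2-K(k)\big)\big|\,dt\to0. \tag{4.19}
$$

Let $f(t)=\nu_1^2te^{-\nu_1t}1_{t>0}$. Let $(\tau,X)$ describe one trip, and let $(\tau',X')$ be independent of it with density $H_2/w_2$. In the description of $H_1/w_1$ in Section 3.2, more than one trip occurs with probability $O(\kappa)$. Up to $O(\kappa)$ in the norm of (4.19), $\hat H(t,k)$ therefore equals

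$$
\mathbb E\big[e^{-\mathrm ik(X+X')}f(t-\tau-\tau')-e^{-\mathrm ikX}f(t-\tau)\big].
$$

We have $\int(1+t)|f(t-s)-f(t)|\,dt\le Cs$ for $s\ge0$. Also $\mathbb E(\tau+\tau')\to0$ and $\nu_1\to1$. Both occurrences of $f$ may thus be replaced by $te^{-t}$. Finally, $\mathbb Ee^{-\mathrm ikX'}=K(k)+O(\kappa/\mu_2)$ uniformly in $k$. This proves (4.19).

The maximum of $|K^2-K|$ is $1/4$, attained at $k_0$. With $a=1/2$ in (G), equation (4.19) gives

$$
\Delta\to\frac14\int_0^\infty\frac{|t-1|}{2}\,e^{-t}dt=\frac1{4e}<\frac1L,\qquad
F'(0)\hat W(k_0)\to\frac{|F'(0)|}4>1.
$$

Hence Theorem 2(b) applies.

It remains to check (3.2). Put $\Gamma=1+\mu_2/\kappa$, so that $c_2/\mu_2=c_1\Gamma$. Then $s_0=c_1(\Gamma F_--F_+)-1\to\infty$, and the prefactor in (3.2) is $c_1(\Gamma+1)=O(s_0)$. Since $sF'(s)\to0$, the left side of (3.2) tends to zero. ∎

## 5 Discussion

We have shown that intrinsic noise in an RDA master equation can do more than excite damped modes. With sparse bursts, the stationary distribution is governed by a cavity equation whose stability properties differ from those of the rate equations. The resulting patterns are static and have order-one amplitude. For this class of models, that answers the concern about observability raised in [4]. Neither a second species (Theorem 3) nor a difference in transport (Theorem 4) is necessary.

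The results have definite limits. They require large bursts and inert cargo, so they do not cover the Gierer–Meinhardt master equation of [4], whose reactions make one molecule at a time. We have not estimated how large $\Omega$, $b$ and $M$ must be. The ring has a fixed length relative to a motor run, so we make no claim about long-range order on an infinite line. Finally, condition (G) is sufficient and is unlikely to be necessary.

Several questions remain. Proposition 2 holds without (G), and so offers a starting point for studying noise-induced waves and oscillations. Theorem 1 does not say which pattern is selected when several are stable. It would also be interesting to understand the crossover from the rate equations to the cavity equation, which should occur when the free diffusion length is comparable to the spacing between bursts.

## Appendix A. Estimates for the microscopic model

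We treat one species at a time and omit its index. In this appendix $H$ denotes the single-molecule kernel $H_j$.

### A.1 Proof of Lemma 1

Let $\iota(t)$ be the internal state of the molecule. Conditioning on its path gives

$$
\hat G^N(t,k)=\mathbb E\Big[\exp\Big(-\int_0^t\psi^N_{\iota(s)}(k)\,ds\Big);\ \iota(t)=0\Big],
$$

where $\psi_0^N=2\kappa_1(1-\cos(k/N))$ and, for $i\neq0$,

$$
\psi_i^N=N|v_i|\big(1-e^{-\mathrm ik\operatorname{sgn}(v_i)/N}\big)+2N^2D_i\big(1-\cos(k/N)\big).
$$

The same formula, restricted to paths with at least one trip, gives $\hat H^N$.

For fixed $k$ we have $\psi_i^N\to\mathrm ikv_i+D_ik^2$. Also $\psi_0^N\to0$, because $\kappa_1/N^2=\varepsilon^2\kappa_1/M^2\to0$. Hence $\hat G^N\to\hat G$ and $\hat H^N\to\hat H$ pointwise, and all these functions are bounded by $Ce^{-\gamma t}$.

Let $q_i$ be the total rate of leaving state $i$, with $q_0=\nu$. The Fourier transform of $\hat H^N(\cdot,k)$ in time is a sum over state sequences $0=i_0,i_1,\dots,i_n=0$, with $n\ge2$, of

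$$
\prod_{l<n}Q_{i_li_{l+1}}\prod_{l\le n}\big(\mathrm i\omega+q_{i_l}+\psi^N_{i_l}\big)^{-1}.
$$

All $\psi_i^N$ have nonnegative real part. If each denominator is replaced by $q_{i_l}$, the sum is at most the mean total free time $1/\mu$. By (T), every sequence contains a mobile state. Keeping the initial denominator and that of the first mobile state, we bound the transform by

$$
C\sum_{i\ \rm mobile}\frac1{A\,B_i},\qquad A=|\mathrm i\omega+\nu|,\quad B_i=|\mathrm i\omega+q_i+\psi_i^N|.
$$

For $0<|k|\le\pi N$ we have $A+B_i\ge|\nu+q_i+\psi_i^N|\ge c|k|$. Thus $1/(AB_i)\le(1/A+1/B_i)/(c|k|)$, and Plancherel's theorem gives

$$
\int_0^\infty|\hat H^N(t,k)|^2dt\le C/k^2 .
$$

By dominated convergence, $H\in L^2((0,\infty)\times\mathbb T)$ and $\|H^N\|_{L^2}\to\|H\|_{L^2}$. Together with convergence of the Fourier coefficients, this gives $H^N\to H$ in $L^2$. The uniform exponential tail in time gives convergence in $L^1$.

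Evenness follows from (T). Finally, $H(t)=\int_0^te^{-\nu(t-s)}\Lambda(s)\,ds$, where $\Lambda(s,dx)$ is the probability flux from the bound states into the free state. Its mass is at most $Ce^{-\gamma s}$, which gives the remaining assertions. ∎

### A.2 Proof of Proposition 2

By time translation we may take $t=0$. Write

$$
[f]=\int_0^1\!\int_{\mathbb T}\min(1,|f|)\,dx\,ds,
$$

which is subadditive in $f$. Call an event *negligible* if its probability is eventually at most $e^{-cM}$, uniformly over controls. We first show that, for a species accepted with any predictable threshold $r\in[0,\bar r]$ and for any $\delta>0$,

$$
\{[u-H*r]>\delta\}\ \text{ is negligible.} \tag{A.1}
$$

It suffices to prove this with a fixed multiple of $\delta$ in place of $\delta$.

*Old bursts.* For each candidate born before $-T$, take the fraction of its molecules alive at time zero, and let $\Sigma$ be the sum of these fractions. Then $\mathbb E\Sigma\le CMe^{-\gamma T}$. The terms lie in $[0,1]$, so the exponential formula for Poisson processes gives $\mathbb Ee^\Sigma\le e^{2\mathbb E\Sigma}$. For large fixed $T$, the event $\{\Sigma>\delta M\}$ is therefore negligible.

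These candidates contribute at most $\Sigma/M$ to $\int_{\mathbb T}u(s)\,dx$ for $s\ge0$. Increasing $T$ if necessary, the values of $r$ before $-T$ contribute at most $\delta$ to $H*r$ on $[0,1]$. We discard both contributions.

Outside a negligible event, at most $C_1M$ candidates arrive in $[-T,1]$, where $C_1=2\bar r(T+1)$. Denote their times and positions by $(s_l,x_l)$.

*Molecular fluctuations.* Condition on these times and positions. For a fixed subset $J$ of the candidates, let $u^J$ be the free concentration produced by their molecules. Its conditional mean is

$$
\bar u^J(s,x)=\frac1M\sum_{l\in J}G^N(s-s_l,x-x_l),
$$

and its conditional variance is at most $\bar u^J/\Omega$. Hence

$$
Y_J=\int_0^1\!\int_{\mathbb T}|u^J-\bar u^J|\,dx\,ds
$$

has conditional mean at most $(C_1/\Omega)^{1/2}$, which is eventually below $\delta$.

The variable $Y_J$ depends on at most $C_1Mb$ independent life histories. Changing one of them changes $Y_J$ by at most $2/(bM)$. McDiarmid's inequality [25] states that a function of $n$ independent variables, with differences bounded by $d$, exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2/(nd^2))$. A union bound over all subsets gives

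$$
\operatorname{Prob}\Big(\max_JY_J>2\delta\ \Big|\ (s_l,x_l)_l\Big)\le2^{C_1M}\exp\Big(-\frac{\delta^2bM}{2C_1}\Big).
$$

This is negligible because $b\to\infty$. From now on let $J$ be the accepted subset. The union bound covers it, even though it depends on the life histories.

*Molecules that have made no trip.* Let $\pi_s(x)$ be the transition probability of the passive walk. Then $0\le(G^N-H^N)/M\le\pi_s/\varepsilon$. By subadditivity, the contribution of $G^N-H^N$ to $\bar u^J$ has size, as measured by $[\cdot]$, at most

$$
C_1\sup_{s\le T+1}\sum_x\min(\varepsilon,\pi_s(x))\le C_1\Big(\varepsilon(2A+1)+\frac{2\kappa_1(T+1)}{A^2}\Big).
$$

Here we split the sum at a distance of $A$ compartments and used Chebyshev's inequality. With $A=((1+\kappa_1)/\varepsilon)^{1/3}$, the bound tends to zero by (2.3).

*Burst fluctuations.* It remains to compare $M^{-1}\sum_{l\in J}H^N(s-s_l,x-x_l)$ with $H*(r1_{[-T,1]})$. Choose a finite sum

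$$
\Phi(s,x)=\sum_k\phi_k(s)e^{\mathrm ikx},\qquad\phi_k\in C_c^\infty(0,\infty),
$$

with $\|\Phi-H\|_{L^1}\le\delta/C_1$. By Lemma 1, replacing both $H^N$ and $H$ by $\Phi$ eventually costs at most $3\delta$. Up to $O(1/N)$, the remaining difference is

$$
\sum_ke^{\mathrm ikx}\int_{-T}^1\phi_k(s-s')\,d\Xi_k(s'),\qquad
\Xi_k(s)=\frac1M\sum_{l\in J,\ s_l\le s}e^{-\mathrm ikx_l}-\int_{-T}^s\hat r(s',k)\,ds'.
$$

Without the conditioning used above, the real and imaginary parts of $\Xi_k$ are martingales. Their jumps are at most $1/M$, and their predictable variations are at most $C_1/M$. Bernstein's inequality for martingales [26] bounds the probability that either part ever exceeds $\delta'$ in modulus by

$$
2\exp\Big(-\frac{M\delta'^2}{2C_1+2\delta'/3}\Big).
$$

Integrating by parts and taking $\delta'$ small shows that the remaining difference is at most $\delta$ outside a negligible event. This proves (A.1).

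*Conclusion.* Since $F$ is bounded and Lipschitz, $|F(s)-F(s')|^2\le C\min(1,|s-s'|)$. In Model I, (4.2) therefore follows directly from (A.1).

In Model II we have $0\le H_1*r\le2F_+/\mu_1\le\bar u$, so

$$
|g_2-H_1*r|\le C\min(1,|u_1-H_1*r|).
$$

Apply (A.1) to $Z_1$ on $[0,1]$ and on a large fixed number of earlier unit intervals, and use the exponential tail of $H_2$. This shows that $[H_2*g_2-H_2*H_1*r]$ is as small as we wish outside a negligible event. Applying (A.1) to $Z_2$, with threshold $g_2$, gives the same conclusion for $[u_2-H_2*g_2]$. Hence $c_2u_2-c_1u_1$ is close to $(c_2H_2*H_1-c_1H_1)*r$ in the sense of $[\cdot]$, and (4.2) follows. ∎

## References

1. A. M. Turing, The chemical basis of morphogenesis. *Phil. Trans. R. Soc. B* 237 (1952) 37–72.
2. A. Gierer and H. Meinhardt, A theory of biological pattern formation. *Kybernetik* 12 (1972) 30–39.
3. H. A. Brooks and P. C. Bressloff, A mechanism for Turing pattern formation with active and passive transport. *SIAM J. Appl. Dyn. Syst.* 15 (2016) 1823–1843.
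4. H. Kim and P. C. Bressloff, Stochastic Turing pattern formation in a model with active and passive transport. arXiv:2009.06076 (2020).
5. T. Butler and N. Goldenfeld, Fluctuation-driven Turing patterns. *Phys. Rev. E* 84 (2011) 011112.
6. T. Biancalani, D. Fanelli and F. Di Patti, Stochastic Turing patterns in the Brusselator model. *Phys. Rev. E* 81 (2010) 046215.
7. T. Biancalani, F. Jafarpour and N. Goldenfeld, Giant amplification of noise in fluctuation-induced pattern formation. *Phys. Rev. Lett.* 118 (2017) 018101.
8. A. Mukherjee and H.-Y. Shih, Effective hyperuniformity in time-integrated stochastic Turing patterns. arXiv:2606.23677 (2026).
9. R. Durrett and S. Levin, The importance of being discrete (and spatial). *Theor. Popul. Biol.* 46 (1994) 363–394.
10. Y. Togashi and K. Kaneko, Molecular discreteness in reaction-diffusion systems yields steady states not seen in the continuum limit. *Phys. Rev. E* 70 (2004) 020901.
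11. J. M. R. Parrondo, C. Van den Broeck, J. Buceta and F. J. de la Rubia, Noise-induced spatial patterns. *Physica A* 224 (1996) 153–161.
12. D. Avitabile and J. MacLaurin, Neural fields and noise-induced patterns in neurons on large disordered networks. arXiv:2408.12540 (2024).
13. J. Chevallier, A. Duarte, E. Löcherbach and G. Ost, Mean field limits for nonlinear spatially extended Hawkes processes with exponential memory kernels. *Stochastic Process. Appl.* 129 (2019) 1–27.
14. Z. Agathe-Nerine, Stability of wandering bumps for Hawkes processes interacting on the circle. arXiv:2307.05982 (2023).
15. N. Friedman, L. Cai and X. S. Xie, Linking stochastic dynamics to population distribution: an analytical framework of gene expression. *Phys. Rev. Lett.* 97 (2006) 168302.
16. L. Onsager, Electric moments of molecules in liquids. *J. Am. Chem. Soc.* 58 (1936) 1486–1493.
17. N. F. Britton, Aggregation and the competitive exclusion principle. *J. Theor. Biol.* 136 (1989) 57–66.
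18. J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons. *Proc. Natl. Acad. Sci. USA* 81 (1984) 3088–3092.
19. H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
20. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
21. M. Benaïm, Recursive algorithms, urn processes and chaining number of chain recurrent sets. *Ergodic Theory Dynam. Systems* 18 (1998) 53–87.
22. T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* 7 (1970) 49–58.
23. S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, 87–89.
24. J. Jacod, Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* 31 (1975) 235–253.
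25. C. McDiarmid, On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.
26. G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*, Appendix B. Wiley, 1986.
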